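# Multilevel Recorruption: Optimal Loss Estimation for Lipschitz Denoisers with a Fixed Number of Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Recorrupted-to-Recorrupted (GR2R) replaces the supervised squared loss by a loss computed from one noisy image and one forward pass. We determine how far it can be improved with any fixed number $q$ of passes. The denoiser is a bounded Lipschitz black box, the clean image has $n$ bounded pixels, and the noise is known and independent across pixels. The smallest worst-case mean squared error for estimating the per-pixel supervised loss has order $n^{-q/(q+1)}$ under Poisson noise and $n^{-2q/(2q+1)}$ under Gamma noise. Under Gaussian noise, it has order $n^{-2/3}$ with one pass and $n^{-1}$ with two or more. The lower bounds cover all randomized and adaptive choices of inputs. Suitably tuned GR2R is thus rate-optimal among single-pass losses, and a multilevel version attains every Poisson and Gamma rate. The Gaussian is the only natural exponential family for which a fixed number of passes reaches the rate $n^{-1}$.

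## 1 Introduction

Clean references are seldom available in low-photon microscopy or radar imaging, so denoisers must be trained, tuned and compared using noisy data. Self-supervised losses make this possible by standing in for the squared distance to the clean image [1]. They are usually justified by an identity in expectation. Such an identity does not say how close the computed value is to the supervised loss, or how much computation is needed to bring it closer.

When the noise distribution is known, two families of losses are available. The first is based on the identities of Stein [2] and Hudson [3]. Under Gaussian noise, two forward passes approximate these losses well [4, 5]. Under Poisson noise, the exact formula needs one pass for every nonzero pixel.

The second family splits the measurement into an input and an independent target [6, 7, 8]. Monroy, Bacca and Tachella [9] developed this approach for natural exponential families (NEF) under the name GR2R. They emphasize that it needs a single forward pass, and that it recovers Stein-type losses as the splitting parameter $\alpha$ tends to zero. These two advantages compete, since the variance of a single draw diverges in that limit.

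This work identifies the best possible compromise for bounded Lipschitz denoisers that are accessed only through their outputs. We introduce a multilevel GR2R loss that recorrupts the measurement recursively, so that each additional pass improves the exponent of the error. Our main result is a matching lower bound for Poisson and Gamma noise and every fixed number of passes. It applies to all losses, whether or not they use recorruption. Table 1 collects the rates.

| Noise | $q=1$ | $q=2$ | $q=3$ | Any fixed $q\ge2$ |
|---|---|---|---|---|
| Poisson | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $n^{-q/(q+1)}$ |
| Gamma | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-6/7}$ | $n^{-2q/(2q+1)}$ |
| Gaussian | $n^{-2/3}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

**Table 1: Optimal rates with $q$ forward passes.** Each entry is the order of the minimax error (2), with no logarithmic gap. The Gaussian rate for $q\ge2$ is essentially known [4, 5].

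## 2 Related Work

**Supervised and Self-Supervised Losses.** For a clean image $x$, a measurement $y$ and a denoiser $f$, the supervised loss is
$$\mathcal L_{\rm SUP}(x,y;f)=\|f(y)-x\|^2 .$$
We consider independent pixels with means $x_i\in(0,1)$, drawn from a known nondegenerate NEF
$$p(y_i|x_i)=h(y_i)\exp\big(y_i\eta(x_i)-\phi(x_i)\big).$$
The main examples are Gaussian noise of variance $\sigma^2$, Poisson noise $y_i\sim\gamma\,\mathcal P(x_i/\gamma)$, and Gamma noise with $\ell$ looks. In these three cases,
$$N(y)=\|y\|^2-n\sigma^2,\qquad N(y)=\|y\|^2-\gamma\mathbf 1^\top y,\qquad N(y)=\tfrac{\ell}{\ell+1}\|y\|^2,$$
respectively, is unbiased for $\|x\|^2$ and has variance $O(n)$. The difficult part of the loss is $\langle f(y),x\rangle$.

**Stein's and Hudson's Estimators.** For Gaussian noise, Monte Carlo SURE [4] uses two passes:
$$\mathcal L_{\rm MC}(y;f)=\|f(y)-y\|^2+\tfrac2\tau\langle f(y+\tau\omega)-f(y),\omega\rangle-n\sigma^2,\qquad\omega\sim\mathcal N(0,\sigma^2I).\tag{1}$$
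Bellec and Zhang [5] bound the fluctuations of SURE and of this approximation for Lipschitz maps. For Poisson noise, Hudson's identity evaluates $f$ after removing one photon from each pixel in turn. Cheaper versions replace these differences by derivatives [10], which introduces a bias.

**Recorruption.** GR2R [9] splits $y=(1-\alpha)y_1+\alpha y_2$, where $y_1,y_2$ are independent given $x$ and both have mean $x$. Its loss is
$$\mathcal L^\alpha_{\rm GR2R}(y;f)=\mathbb E\{\|f(y_1)-y_2\|^2\mid y\},$$
evaluated in practice with one draw. The split extends R2R [6] and is also known as data thinning [11]. Oliveira, Lei and Tibshirani [7, 8] study the Gaussian and Poisson cases under the name coupled bootstrap. Their bias and variance bounds are the closest earlier results, and our single-pass upper bounds use similar arguments. They spend additional passes on independent draws, which divides the Monte Carlo variance by $q$.

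**Variance Reduction and Query Complexity.** Antithetic Gaussian perturbations keep the variance bounded as $\alpha\to0$ for smooth estimators [12]. Their optimality, together with control variates for nonsmooth estimators, is studied in [13]. Our construction applies the telescoping idea of multilevel Monte Carlo [14] to repeated thinning. Query lower bounds are known for estimating the trace of a matrix [15], which is the divergence of a linear denoiser. The lower bounds below rely on nonlinear denoisers.

## 3 Losses with $q$ Forward Passes

Let $\mathcal F_n$ be the set of 1-Lipschitz maps $f:\mathbb R^n\to[0,1]^n$ for the Euclidean norm. Any other fixed positive Lipschitz constant gives the same rates.

A *$q$-pass loss* $\mathcal L$ observes $y$, evaluates $f$ at $q$ points of $\mathbb R^n$, and returns a number. Each point may depend on $y$, on a random seed and on all previous outputs. The loss has no other access to $f$. The best achievable per-pixel error is
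$$\mathcal E_q(n)=\inf_{\mathcal L}\ \sup_{x\in(0,1)^n,\ f\in\mathcal F_n}\ \frac1{n^2}\,\mathbb E\big(\mathcal L(y;f)-\mathcal L_{\rm SUP}(x,y;f)\big)^2.\tag{2}$$

### 3.1 Multilevel GR2R

Fix $r\ge2$, and put $\alpha_0=0$ and $\alpha_j=r^{j-q-1}$ for $1\le j\le q$. Starting from $u_0=y$, apply the GR2R split to $u_{j-1}$ with parameter $(\alpha_j-\alpha_{j-1})/(1-\alpha_{j-1})$. This gives an input $u_j$ and a target $v_j$. The split uses the noise parameter of $u_{j-1}$, which is $\sigma^2/(1-\alpha_{j-1})$, $\gamma/(1-\alpha_{j-1})$ or $\ell(1-\alpha_{j-1})$. Define
$$\mathcal L_{\rm ML}(y;f)=\|f(u_1)-v_1\|^2+2\sum_{j=2}^q\langle f(u_j),v_{j-1}-v_j\rangle+N(y)-\|v_1\|^2.\tag{3}$$
The first term is one draw of GR2R. Each term of the sum cancels most of the remaining noise of one target, at the cost of introducing a less noisy one. The last two terms do not involve $f$.

**Proposition 1.** *Assume Gaussian, Poisson or Gamma noise. Let $q\ge1$, $r\ge2$, $x\in(0,1)^n$ and $f\in\mathcal F_n$. Then $\mathbb E\{\mathcal L_{\rm ML}|y\}$ equals $\mathcal L^{\alpha_1}_{\rm GR2R}(y;f)$ up to a term independent of $f$, and*
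$$\frac1{n^2}\mathbb E(\mathcal L_{\rm ML}-\mathcal L_{\rm SUP})^2\le C\begin{cases}qr/n+r^{-q}&\text{for Poisson noise},\\ qr/n+r^{-2q}&\text{for Gaussian and Gamma noise},\end{cases}$$
*where $C$ depends only on $\sigma$, $\gamma$ or $\ell$.*

All proofs are given in Appendix A. With $r=2$ and $q=\lceil\log_2n\rceil$, the error is $O(n^{-1}\log n)$. Logarithmically many passes therefore bring Poisson and Gamma noise within a logarithmic factor of the Gaussian rate.

### 3.2 A Lower Bound for Every Loss

We say that an NEF satisfies condition $(\mathrm C_q)$ if there are $\xi_0<\dots<\xi_q$ in $(0,1)$ such that
$$\eta(\xi_0),\dots,\eta(\xi_q)\ \text{are equally spaced}\qquad\text{and}\qquad\sum_{k=0}^q(-1)^k\binom qk\xi_k\ne0 .$$
Equivalently, the mean is not a polynomial of degree less than $q$ in the natural parameter. The Poisson mean $e^{\gamma\eta}$ and the Gamma mean $-\ell/\eta$ satisfy the condition for every $q$. The Gaussian mean $\sigma^2\eta$ satisfies it only for $q=1$.

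**Theorem 1.** *Fix $q\ge1$ and an NEF satisfying $(\mathrm C_q)$. There is $c>0$, depending on $q$ and on the family, such that for all sufficiently large $n$,*
$$\mathcal E_q(n)\ge c\,n^{-2q/(2q+1)}.$$
*If the measurements take values in a lattice $\gamma\mathbb Z$, then moreover*
$$\mathcal E_q(n)\ge c\,n^{-q/(q+1)}.$$

The proof builds a random denoiser with $q+1$ components, each hiding a correlation with the clean image. An input close to $y$ reveals too little about a given component, and an input far from $y$ switches that component off. The useful distances for the different components form $q+1$ disjoint ranges, so $q$ passes must miss one of them.

The denoiser is fixed before $y$ is drawn, so it cannot compute distances to $y$ directly. It measures them through a statistic built from a hidden subset of the clean pixels.

### 3.3 Optimal Rates

**Theorem 2.** *Fix $q\ge1$ and the noise parameter. For Poisson, Gamma and Gaussian noise, $\mathcal E_q(n)$ has the order given in Table 1 as $n\to\infty$. The rates are attained by:*

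- *the loss (3) with $r=n^{1/(q+1)}$, for Poisson noise;*
- *the loss (3) with $r=n^{1/(2q+1)}$, for Gamma noise, and for Gaussian noise when $q=1$;*
- *the loss (1) with $\tau=n^{-1/2}$, for Gaussian noise when $q\ge2$.*

**Optimality of GR2R.** For $q=1$, the loss (3) is one draw of GR2R plus a term independent of $f$. Its parameter is $\alpha=n^{-1/2}$ for Poisson noise and $\alpha=n^{-1/3}$ for the other two models. No other recorruption, masking scheme or use of the output improves its worst-case error by more than a constant factor.

**Scope.** These results concern the value of the loss for a fixed denoiser on one image. They do not bound the risk of a network trained on many images, for which a different $\alpha$ may be preferable. The lower bounds do not cover losses that use the weights or the exact Jacobian of the network.

## 4 Extension to General Exponential Families

The success of Monte Carlo SURE suggests looking for a loss of similar cost and accuracy for other noise distributions. Theorem 1 rules this out for every other NEF.

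**Proposition 2.** *Consider a nondegenerate NEF whose range of means contains $(0,1)$. There is a fixed $q$ with $\mathcal E_q(n)=O(1/n)$ if and only if the family is Gaussian.*

In particular, the obstruction applies to binomial, negative binomial and inverse Gaussian noise. We claim matching upper bounds only for the three families in Table 1.

## 5 Conclusions

For bounded Lipschitz black-box denoisers under Gaussian, Poisson or Gamma noise, suitably tuned GR2R estimates the supervised loss at the best rate that one forward pass allows. Under Gaussian noise, a second pass reaches the rate $1/n$. Under Poisson and Gamma noise, every further pass improves the exponent, multilevel GR2R attains each improvement, and no fixed number of passes reaches $1/n$. Our lower-bound constants depend on $q$, so the optimal error when $q$ grows with $n$ remains open.

## A Proofs

### Proof of Proposition 1

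Write $y=Y_1$, where the coordinates of $(Y_t)_{0\le t\le1}$ are independent Brownian, Poisson or Gamma processes with $\mathbb EY_t=tx$. Each coordinate has variance at most $tV$, where $V=\sigma^2$, $\gamma$ or $1/\ell$. The GR2R split samples the past of this process given its present value. Hence we may take
$$u_j=\frac{Y_{1-\alpha_j}}{1-\alpha_j},\qquad v_j=\frac{Y_{1-\alpha_{j-1}}-Y_{1-\alpha_j}}{\alpha_j-\alpha_{j-1}}.$$
For $j\ge2$, both $v_{j-1}$ and $v_j$ are average increments over subintervals of $[1-\alpha_j,1]$. By exchangeability of increments, they have the same conditional mean given $(y,u_j)$. The sum in (3) therefore has mean zero given $y$, which proves the first claim.

Put $\Gamma(u)=\|f(u)-x\|^2$, $f_j=f(u_j)$ and $f_{q+1}=0$. Rearranging (3) gives
$$\mathcal L_{\rm ML}-\Gamma(y)=\big[\Gamma(u_1)-\Gamma(y)\big]-2\sum_{j=1}^qM_j+\big[N(y)-\|x\|^2\big],\qquad M_j=\langle f_j-f_{j+1},v_j-x\rangle .$$
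The last bracket has second moment $O(n)$.

*The terms $M_j$.* The vector $v_j-x$ is centered and independent of $(Y_t)_{t\le1-\alpha_j}$. That part of the process determines $f_j-f_{j+1}$ and every $M_k$ with $k>j$. Thus the $M_j$ are orthogonal, and
$$\mathbb EM_j^2\le\frac{2V}{\alpha_j}\,\mathbb E\|f_j-f_{j+1}\|^2 .$$
For $s<t$ we have $\mathbb E\|Y_s/s-Y_t/t\|^2\le nV(1/s-1/t)$, so
$$\mathbb E\|u_j-u_{j+1}\|^2\le2nV\alpha_{j+1}\qquad(0\le j<q).\tag{4}$$
Together with $\|f_q\|^2\le n$ and $\alpha_q=1/r$, this gives $\mathbb E(\sum_jM_j)^2\le Cqrn$.

*The first bracket.* The function $\Gamma$ is $2\sqrt n$-Lipschitz. By (4), the bracket has second moment at most $8Vn^2\alpha_1$. Since $\alpha_1=r^{-q}$, this proves the Poisson bound.

For Gaussian and Gamma noise, the laws of $Y_t/t$ with $t\in[1/2,1]$ satisfy a Poincaré inequality with a constant independent of $n$, $x$ and $t$. To see this in the Gamma case, note that a standard Gamma variable of shape at most one has hazard rate at least one. It is therefore a 1-Lipschitz image of an exponential variable, whose Poincaré constant is 4. A Gamma variable of shape $\ell t$ is a sum of $\lceil\ell\rceil$ such variables, and the inequality tensorizes.

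Consequently $\operatorname{Var}\Gamma(Y_t/t)\le Cn$. In both models, the Fisher information of $Y_t/t$ about $t$ does not depend on $x$ and is at most $Cn$. As in [7, 8], we write the derivative of the mean as a covariance with the score, which gives $|\frac d{dt}\mathbb E\Gamma(Y_t/t)|\le Cn$. Hence
$$\mathbb E(\Gamma(u_1)-\Gamma(y))^2\le C(n+n^2\alpha_1^2).\qquad\blacksquare$$

### Proof of Theorem 1

We prove the two bounds together and call them the *general case* and the *lattice case*. Define
$$r=n^{1/(2q+1)}\ \text{(general)},\qquad r=n^{1/(q+1)}\ \text{(lattice)}.$$
Fix a $q$-pass loss $\mathcal L$ and let $\mathcal R=\sup_{x,f}\mathbb E(\mathcal L-\mathcal L_{\rm SUP})^2$. We must show that $\mathcal R$ is at least a constant times $rn$.

Constants $C$ depend only on $q$ and the noise family. Put $\theta=1/(2q+2)$. We will choose a small $\varepsilon\le1/4$, a large $M$ and a small $c_0$, in that order and independently of $n$. We then take $n$ large.

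**Step 1: A prior on the image.**

Take $\xi_0,\dots,\xi_q$ from $(\mathrm C_q)$, and let $\Delta$ be the spacing of the $\eta(\xi_k)$. Set $x_i=\xi_{\kappa_i}$, where the $\kappa_i$ are independent and $P(\kappa_i=k)\propto\binom qke^{\phi(\xi_k)}$. Define
$$\mu(t)=\frac1{1+e^{-\Delta\rho(t)}},\qquad\rho(t)=\begin{cases}t&\text{(general)},\\ t-\frac\gamma{2\pi}\sin\frac{2\pi t}\gamma&\text{(lattice)}.\end{cases}$$
Then $|\mu'|\le C$, and in the lattice case also $|\mu'(t)|\le C\operatorname{dist}(t,\gamma\mathbb Z)$. We apply $\mu$ entrywise to vectors and write $z=\mu(y)$. Since $\rho(y_i)=y_i$, Bayes' rule gives
$$\kappa_i\mid y\sim\operatorname{Bin}(q,z_i).$$

For $w\in[0,1]$ let $\Phi(w)=(w^{q-k}(1-w)^k)_{k=0}^q$. This vector has norm at most one, and its entries form a basis of the polynomials of degree at most $q$. Let $\nu_k\in\mathbb R^{q+1}$ be $(-1)^k$ times the $k$th coordinate vector, and put $\bar\nu_i=\mathbb E\{\nu_{\kappa_i}|y\}$. The binomial theorem gives
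$$\langle\bar\nu_i,\Phi(w)\rangle=(w-z_i)^q .$$

We need two properties of these vectors. First, by direct computation and $(\mathrm C_q)$,
$$\mathbb E\langle\nu_{\kappa_i},\Phi(z_i)\rangle=0,\qquad\Lambda:=\mathbb E\,x_i\langle\nu_{\kappa_i},\Phi(z_i)\rangle=\mathbb E\{z_i^q(1-z_i)^q\}\sum_{k}(-1)^k\binom qk\xi_k\ne0.\tag{5}$$
Second, if $\Pi$ is the orthogonal projection onto the span of $\Phi(w_1),\dots,\Phi(w_d)$ with $d\le q$, then
$$\|\Pi\bar\nu_i\|^2\le C\sum_{l\le d}(w_l-z_i)^2.\tag{6}$$
Indeed, consider the polynomial $(w-z_i)^{q-d}\prod_{l\le d}(w-w_l)$. Its coefficient vector in the basis $\Phi$ is annihilated by $\Pi$ and lies within $C\sum_l|w_l-z_i|$ of $\bar\nu_i$.

Next, draw independent fair bits $e_i$ and set $s_i=2e_i\kappa_i/q\in[0,2]$, so that $\mathbb E\{s_i|y\}=z_i$. Define
$$S(u)=\|\mu(u)-s\|^2,\qquad D(u)=\|\mu(u)-z\|^2 .$$
The function $S$ does not depend on $y$, and
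$$S(u)-S(y)=D(u)+2\langle\mu(u)-z,z-s\rangle .$$
If $u$ is independent of $s$ given $y$, then conditionally on $(u,y)$,
$$S(u)-S(y)\ \text{ has mean }D(u)\text{ and variance at most }4D(u).\tag{7}$$

**Step 2: A random denoiser.**

Put $m_0=1$ and $m_j=nr^{j-q-1}$ for $1\le j\le q+1$. For each level $j=0,\dots,q$, define
$$b_j=\begin{cases}m_{j+1}/n&\text{(general)},\\ \sqrt{m_{j+1}/n}&\text{(lattice)},\end{cases}\qquad a_j=\begin{cases}\sqrt{m_{j+1}/n}&\text{(general, }0<j<q),\\0&\text{otherwise}.\end{cases}$$
Let $\delta_j=\varepsilon b_0/b_j\le\varepsilon$. Let $\lambda_j=b_j/a_j$ if $a_j>0$, and $\lambda_j=1$ otherwise. Substitution shows that in every case
$$b_0^2=r/n,\qquad m_{j+1}\ge rm_j,\qquad\delta_j^2\lambda_j^2m_j=\varepsilon^2.\tag{8}$$

Each level has three ingredients. They are drawn independently of each other, of the other levels, and of $(x,y,e)$.

*A gate.* Let $\psi$ vanish outside $[0,1]$, equal one on $[\varepsilon,1-\varepsilon]$, and interpolate linearly in between. Take $U_j$ uniform on $[0,1]$ and independent $\beta_{j,k}\sim\operatorname{Bernoulli}(\varepsilon)$, and set
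$$A_j(t)=\sum_{k\in\mathbb Z}\beta_{j,k}\,\psi\Big(\frac{2t}{m_{j+1}}+U_j-k\Big),\qquad B_j(u)=\chi_j(u)\,A_j(S(u)).$$
Here $\chi_j=1$ in the general case, and $\chi_j(u)=(1-\operatorname{dist}(u,\gamma\mathbb Z^n)/\sqrt{m_{j+1}})_+$ in the lattice case.

*Directions.* The vectors $g_{j,1},\dots,g_{j,n}$ are independent and uniform on the unit sphere of $\mathbb R^{q+1}$.

*A field.* The maps $G_{j,1},\dots,G_{j,n}:\mathbb R^n\to\mathbb R^{q+1}$ have independent coordinates. Each coordinate is a smooth centered Gaussian field with covariance
$$K=\Big(\frac{1+K_0}2\Big)^{q^2},\qquad K_0(\zeta,\zeta')=e^{-\|\zeta-\zeta'\|^2}.$$
Write $\mathcal H$ for the reproducing kernel Hilbert space of $K$, $G_j$ for the concatenation of the $G_{j,i}$, and $\zeta_j(u)=\mu(u)/\sqrt{m_{j+1}}$.

Now define
$$\tilde f_i(u)=\frac12+c_0\big\langle\Phi(\mu(u_i)),R_i(u)\big\rangle,\qquad R_i(u)=\sum_{j=0}^q\Big[b_jB_j(u)g_{j,i}+a_jG_{j,i}(\zeta_j(u))\Big].$$
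We run $\mathcal L$ on $\tilde f$ and call its queries $u^1,\dots,u^q$. This is the *null model*. *Model $j$* differs in one respect: given $(\kappa,e)$, each $g_{j,i}$ has density
$$1+\delta_j(1-e_i)\langle\nu_{\kappa_i},\cdot\rangle$$
with respect to the uniform law. In every model, conditionally on $x$ and the ingredients of $\tilde f$, the measurement has law $p(\cdot|x)$.

The processes $A_j$ are stationary. Hence the shifted processes $A_j(S(y)+\cdot)$ have the original law and are independent of $(x,y,e,g,G)$. The event
$$\mathcal O=\{A_j(S(y))=1\text{ for all }j\}$$
has probability $(\varepsilon(1-2\varepsilon))^{q+1}$. Given $\mathcal O$, each shifted process has the law of $A_j$ with $\beta_{j,0}=1$ and $U_j$ uniform on $[\varepsilon,1-\varepsilon]$. We write $P_\varnothing$ and $P_j$ for the null model and model $j$, **conditioned on $\mathcal O$**.

**Step 3: Replacing $\tilde f$ by a member of $\mathcal F_n$.**

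The function $A_j$ is $2/(\varepsilon m_{j+1})$-Lipschitz, and $\|\nabla S\|\le C\sqrt n$. In the lattice case, $\|\nabla S\|\le C\sqrt{m_{j+1}}$ wherever $\chi_j>0$, and $\chi_j$ is $m_{j+1}^{-1/2}$-Lipschitz. In both cases we obtain
$$b_j\sqrt n\,\operatorname{Lip}(B_j)\le C/\varepsilon.\tag{9}$$

Call $u$ *regular* if, for every $j$ with $a_j>0$ and with $\zeta=\zeta_j(u)$,
$$\|G_j(\zeta)\|\le M\sqrt n,\qquad\sup_{\|\zeta'-\zeta\|\le1}\|\nabla G_j(\zeta')\|_{\rm op}\le M\sqrt n,\qquad\max_i\|G_{j,i}(\zeta)\|\le\frac1{a_j}.\tag{10}$$
Two points satisfying (10) obey $\|G_j(\zeta)-G_j(\zeta')\|\le2M\sqrt n\|\zeta-\zeta'\|$. This follows from the second condition if their distance is at most one, and from the first otherwise.

By (9) and the definition of $a_j$, the map $R=(R_i)_i$ is therefore $C(M+1/\varepsilon)$-Lipschitz on the regular set. On that set we also have $\|R_i\|\le2q+2$. For small $c_0$, the restriction of $\tilde f$ to the regular set is thus 1-Lipschitz with values in $[0,1]^n$. Kirszbraun's theorem, followed by projection onto the cube, extends it to some $f\in\mathcal F_n$ that does not depend on $y$.

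Let $\mathcal G$ be the event that $y,u^1,\dots,u^q$ are all regular, and put $\tilde L=\|\tilde f(y)-x\|^2$. On $\mathcal G$, the runs on $f$ and $\tilde f$ coincide. Under $P_\varnothing$ and under every $P_j$, we conclude that
$$\mathbb E\{(\mathcal L-\tilde L)^2\mathbf 1_{\mathcal G}\}\le\mathcal R/P(\mathcal O).\tag{11}$$

We now bound $P(\mathcal G^c)$. At a fixed $\zeta$, the three quantities in (10) have expectations at most $C\sqrt n$, $C\sqrt n$ and $C\sqrt{\log n}$. Only the second bound needs comment. The kernel $K$ is a finite mixture of Gaussian kernels, so its spectral measure has directional fourth moments bounded independently of $n$. For unit vectors $v,w$, the increments of the process $\langle w,\nabla G_j(\zeta')v\rangle$ thus have variance at most $C$ times the squared Euclidean distance between the indices $(w,v,\zeta')$. The Sudakov–Fernique inequality gives the bound.

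The same bounds hold at the adaptive queries. Condition on everything except $G_j$. Each query is then determined by the values of $G_j$ at the preceding points. Given these values, $G_j$ has the law of
$$G'+\sum_l(N_l-N_l')h_l .$$
Here $G'$ is an independent copy of $G_j$. The functions $h_l$, at most $q$ in number, are the Gram–Schmidt orthonormalization in $\mathcal H$ of the kernel sections at the preceding points. The vectors $N_l,N'_l\in\mathbb R^{n(q+1)}$ are the corresponding coefficients of $G_j$ and $G'$, and each is marginally standard Gaussian. Since $|h_l|\le1$ and $\|\nabla h_l\|\le C$, the triangle inequality gives the same three bounds with a larger $C$.

Finally, $1/a_j\ge\sqrt r$ whenever $a_j>0$. Markov's inequality yields, in each model,
$$P(\mathcal G^c)\le C/M+C\sqrt{(\log n)/r}\le\theta/8\tag{12}$$
for large $M$ and $n$.

**Step 4: Model $j$ shifts the supervised loss.**

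On $\mathcal O$ we have $B_j(y)=1$ for all $j$. The vectors $G_{j,i}(\zeta_j(y))$ are independent standard Gaussians, independent of $(x,y,e,g)$. In each model, $\tilde L$ is therefore a sum of $n$ independent, identically distributed terms, and $\operatorname{Var}\tilde L\le Cn$.

For a uniform direction $g$, odd moments vanish and $\mathbb Egg^\top=I/(q+1)$. Using (5),
$$\mathbb E_j\tilde L-\mathbb E_\varnothing\tilde L=\frac{2nc_0b_j\delta_j}{q+1}\,\mathbb E\Big\{(\tfrac12-x_1)(1-e_1)\langle\nu_{\kappa_1},\Phi(z_1)\rangle\Big\}=-\frac{nc_0b_j\delta_j\Lambda}{q+1}.$$
By (8), the absolute value of this difference is $4d_n$, where
$$d_n=\frac{c_0\varepsilon|\Lambda|}{4(q+1)}\sqrt{rn}.\tag{13}$$

**Step 5: Some level is missed.**

At level $j$, call a query $u$

- *near* if $D(u)\le m_j$ and $A_j(S(u))=1$;
- *far* if $D(u)>m_{j+1}$ and $A_j(S(u))=0$.

Let $\mathcal Q_j$ be the event that every query is near or far at level $j$. We show that
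$$P_\varnothing(\mathcal Q_j)\ge\theta\quad\text{for some }j.\tag{14}$$

First let $u$ be a function of $y$, the seed, the directions and the fields. Under $P_\varnothing$, (7) applies to $t=S(u)-S(y)$, and $(u,y,t)$ is independent of the shifted gates. For each $j$, we have three bounds.

1. The probability that $A_j(S(u))\notin\{0,1\}$ is at most $2\varepsilon/(1-2\varepsilon)\le4\varepsilon$.
2. If $D(u)\le m_j$, then $\mathbb E|t|\le3m_j$. The probability that $U_j+2t/m_{j+1}$ leaves $[\varepsilon,1-\varepsilon]$ is at most $12m_j/m_{j+1}$. So $u$ is near except with probability at most $12/r$.
3. If $D(u)>m_{j+1}$, Chebyshev's inequality gives $t\ge D(u)/2$ except with probability at most $16/r$. The gate is then governed by some $\beta_{j,k}$ with $k\ge1$. So $u$ is far except with probability at most $\varepsilon+16/r$.

To handle adaptivity, simulate $\mathcal L$ with the $q(q+1)$ numbers $A_j(S(u^l))$ replaced by each possible array of bits. This produces at most $q2^{q(q+1)}$ candidate queries, all of the kind just considered. For small $\varepsilon$ and large $n$, a union bound shows that with probability at least $1/2$, no exception occurs for any candidate at any level.

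On that event, induction on $l$ shows that every actual query is a candidate. One of the $q+1$ disjoint intervals $(m_j,m_{j+1}]$ contains none of the $q$ numbers $D(u^l)$, and $\mathcal Q_j$ holds for that $j$. Thus $\sum_jP_\varnothing(\mathcal Q_j)\ge1/2$, which proves (14). Fix such a $j$ from now on.

**Step 6: A missed level cannot be tested.**

Let $T_0$ consist of $y,e,s$, the seed, all gates, and the directions and fields at levels other than $j$. It has the same law under $P_\varnothing$ and $P_j$. Given $T_0$, the pairs $(g_{j,i},G_{j,i})$ are independent across $i$, and their likelihood ratio is
$$\prod_i\big(1+\delta_j(1-e_i)\langle\bar\nu_i,g_{j,i}\rangle\big).$$

Stop the run before answering the first query that is neither near nor far at level $j$. Let $T_l$ consist of $T_0$ and the answers given up to step $l$. The query $u^l$ and its status are determined by $T_{l-1}$. Given $T_{l-1}$, its answer is equivalent to the numbers
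$$O_{l,i}=\big\langle\Phi(\mu(u^l_i)),\ b_jB_j(u^l)g_{j,i}+a_jG_{j,i}(\zeta_j(u^l))\big\rangle,\qquad i=1,\dots,n.$$
Each number involves only one of the pairs. By induction on $l$, the pairs remain independent given $T_l$, and the $i$th pair is conditioned on $O_{1,i},\dots,O_{l,i}$ as if the queries had been fixed in advance.

Put $\hat g_i^l=\mathbb E_\varnothing\{g_{j,i}|T_l\}$, a martingale in $l$ that starts at zero. The likelihood ratio of $T_q$ is $\prod_i(1+Z_i)$, where $Z_i=\delta_j(1-e_i)\langle\bar\nu_i,\hat g_i^q\rangle$. We have $\mathbb E_\varnothing Z_i=0$ and $|Z_i|\le1/4$. Since $-\log(1+t)\le-t+t^2$ on this range,
$$\operatorname{KL}\big(P_\varnothing^{T_q}\,\|\,P_j^{T_q}\big)\le\sum_i\mathbb E_\varnothing Z_i^2\le\delta_j^2\sum_{l,i}\mathbb E_\varnothing\langle\bar\nu_i,\hat g_i^l-\hat g_i^{l-1}\rangle^2.\tag{15}$$

Let $\Pi_i^l$ project onto the span of the vectors $\Phi(\mu(u_i^{l'}))$ for the near queries answered up to step $l$. It is determined by $T_{l-1}$. Far queries do not involve $g_{j,i}$, so reflecting $g_{j,i}$ across this span preserves both its null law and the observations. Hence $\hat g_i^l$ and $\hat g_i^{l-1}$ lie in the span. By (6) and the definition of near queries,
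$$\sum_i\|\Pi_i^l\bar\nu_i\|^2\le Cm_j.\tag{16}$$

We also claim that
$$\mathbb E_\varnothing\{\|\hat g_i^l-\hat g_i^{l-1}\|^2\mid T_{l-1}\}\le C\lambda_j^2.\tag{17}$$
This is immediate if $a_j=0$, since then $\lambda_j=1$. Suppose that $a_j>0$ and that the $l$th query is answered. Let $\mathcal N$ and $\mathcal D$ be the images under $\zeta_j$ of the near and the far queries up to step $l$. These sets are at distance at least $1-r^{-1/2}\ge1/2$ from each other. The function
$$H(\zeta)=1-\prod_{v\in\mathcal N}\Big(1-\prod_{w\in\mathcal D}\frac{1-K_0(\zeta,w)}{1-K_0(v,w)}\Big)$$
equals one on $\mathcal N$ and zero on $\mathcal D$. Since $\chi_j=1$, it reproduces the values of $B_j$ at these queries.

Moreover, $H$ is a polynomial of degree at most $q^2$, with bounded coefficients, in the functions $K_0(\cdot,w)$. A monomial of degree $d$ has norm at most one in the space of the kernel $K_0^d$, and $K-2^{-q^2}K_0^d$ is positive semidefinite. Thus $\|H\|_{\mathcal H}\le C$.

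Treat the queries as fixed. Changing $g_{j,i}$ from $g$ to $g'$ affects $(O_{1,i},\dots,O_{l,i})$ exactly as shifting $G_{j,i}$ by $\lambda_j(g'-g)H$ does. By the Cameron–Martin formula, the two Gaussian laws of this vector have divergence at most $C\lambda_j^2$. They have equal covariances, so the divergence between the conditional laws of the last coordinate does not depend on the earlier coordinates. By the chain rule, it is also at most $C\lambda_j^2$.

By convexity, the mutual information between $g_{j,i}$ and $O_{l,i}$, given the value of $T_{l-1}$, obeys the same bound. Since $\|g_{j,i}\|=1$, Pinsker's inequality bounds the left side of (17) by twice this information. This proves (17).

Combining (15), (16), (17) and (8) gives
$$\operatorname{KL}\big(P_\varnothing^{T_q}\,\|\,P_j^{T_q}\big)\le C\delta_j^2\lambda_j^2m_j=C\varepsilon^2 .$$
This constant does not depend on $\varepsilon$, $M$ or $c_0$. For small $\varepsilon$, the two laws of $T_q$ are therefore within $\theta/4$ in total variation.

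**Step 7: Conclusion.**

By (11), (12) and Chebyshev's inequality, under each of $P_\varnothing$ and $P_j$,
$$P\big(|\mathcal L-\mathbb E\tilde L|\ge2d_n\big)\le p_n:=\frac\theta8+\frac{Cn}{d_n^2}+\frac{\mathcal R}{d_n^2P(\mathcal O)} .$$
Consider the event $\mathcal Q_j\cap\{|\mathcal L-\mathbb E_\varnothing\tilde L|<2d_n\}$, which is determined by $T_q$. By (14), its probability under $P_\varnothing$ is at least $\theta-p_n$. The two means of $\tilde L$ differ by $4d_n$, so its probability under $P_j$ is at most $p_n$.

Step 6 now gives $\theta-2p_n\le\theta/4$, that is, $p_n\ge3\theta/8$. By (13), $n/d_n^2=O(1/r)$ tends to zero. For large $n$ we obtain
$$\mathcal R\ge\frac\theta8\,P(\mathcal O)\,d_n^2\ge c\,rn .$$
Dividing by $n^2$ and substituting the two values of $r$ proves both bounds. $\blacksquare$

### Proof of Theorem 2

Proposition 1 and Theorem 1 give every entry except Gaussian noise with $q\ge2$. We include that case for completeness, following [5].

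Let $X=\langle f(y+\tau\omega)-f(y),\omega\rangle/\tau$ and $f_\tau(y)=\mathbb E_\omega f(y+\tau\omega)$. Then
$$\mathcal L_{\rm MC}-\mathcal L_{\rm SUP}=2\big(X-\langle f(y),y-x\rangle\big)+N(y)-\|x\|^2 .$$
Stein's identity gives $\mathbb E\{X|y\}=\sigma^2\operatorname{div}f_\tau(y)$. Since $\|\nabla_\omega X\|\le2\|\omega\|$, the Gaussian Poincaré inequality gives $\operatorname{Var}(X|y)\le4\sigma^4n$.

The map $f_\tau$ is smooth and belongs to $\mathcal F_n$. The second-order Stein identity [5] states that
$$\mathbb E\big(\langle f_\tau(y),y-x\rangle-\sigma^2\operatorname{div}f_\tau(y)\big)^2=\sigma^2\mathbb E\|f_\tau(y)\|^2+\sigma^4\mathbb E\operatorname{tr}\big[(\nabla f_\tau(y))^2\big],$$
which is $O(n)$. For $\tau=n^{-1/2}$ we have $\|f-f_\tau\|\le\sigma$ everywhere, so $\mathbb E\langle f(y)-f_\tau(y),y-x\rangle^2\le\sigma^4n$. Together these bounds give $\mathcal E_q(n)=O(1/n)$.

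For the converse, take $f=0$ and the two constant images with values $1/2$ and $1/2+n^{-1/2}$. Their supervised losses differ by at least $\sqrt n$, while their measurement laws have divergence $1/(2\sigma^2)$. Le Cam's two-point bound gives $\mathcal E_q(n)\ge c/n$. $\blacksquare$

### Proof of Proposition 2

The Gaussian family attains $O(1/n)$ with $q=2$, by Theorem 2.

Conversely, suppose that $\mathcal E_q(n)=O(1/n)$ for some $q$. By Theorem 1, condition $(\mathrm C_q)$ fails. All $q$th differences of the mean, as a function of the natural parameter, then vanish on an interval. The mean is thus a polynomial there, and so is its antiderivative, the cumulant function.

By analytic continuation, some member of the family has a characteristic function of the form $e^P$ with $P$ a polynomial. Marcinkiewicz's theorem [16] states that such a polynomial has degree at most two. That member is therefore Gaussian, and so is the NEF it generates. $\blacksquare$
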